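\documentclass[aps,pra,11pt,onecolumn,nofootinbib,tightenlines]{revtex4-2}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Heralded Quantum State Merging Below the Conditional Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Below the conditional entropy $H(A|B)$, the fidelity of quantum state merging vanishes exponentially. We ask whether the two parties can nevertheless flag a rare event in which merging has succeeded. For finite-dimensional i.i.d.\ sources, we show that this is possible at some entanglement cost below $H(A|B)$ if and only if $\rho_{AB}$ does not commute with $\rho_B$. We also determine the trade-off exactly to leading order. With success probability $e^{-ns}$ and conditional fidelity tending to one, the optimal cost per copy over all LOCC protocols is $H(A|B)-\sqrt{2Vs}+o(\sqrt s)$ as $s\to0$. The dispersion $V$ is the value of a single-letter convex problem, and it lies between $1/\pi^2$ and $1/4$ times the quantum Fisher information of $\rho_{AB}$ with respect to $\log\rho_B$. For sufficiently large $s$, the Belavkin--Staszewski conditional entropy is an achievable cost, although it is not always the optimal one.
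\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

In quantum state merging, Alice and Bob hold the parts $A$ and $B$ of many copies of a pure state $\psi_{ABR}$. They use local operations and classical communication (LOCC) to move $A$ to Bob, and they must leave the joint state with the reference $R$ intact. Horodecki, Oppenheim, and Winter showed that the net entanglement cost per copy is the conditional entropy $H(A|B)$~\cite{HOW05,HOW07}. At any lower cost the fidelity decays exponentially~\cite{Sharma14}, and Berta, Cheng, Rubboli, and Tomamichel recently identified the exact exponent for one-way protocols~\cite{BCRT26}. Exact exponents are also known for part of the direct regime~\cite{BCY26} and for the communication cost~\cite{GBT26}.

An exponentially small fidelity admits two readings. Either every run of the protocol produces a bad output, or a small fraction of the runs produce a good one and the parties can tell which. We call a protocol \emph{heralded} if it ends by announcing success or failure, and we judge it by its fidelity conditioned on success. The obstacle to heralding is the inaccessible reference, whose role in the strong converse exponent is emphasized in Ref.~\cite{BCRT26}. Postselecting on a favorable fluctuation of the source generally changes the state of $R$, and Alice and Bob cannot repair that change. Indeed, if $\rho_{AB}$ has full rank, every nontrivial measurement outcome on $AB$ alters the reference.

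We show that one commutator decides the matter. Let $r(s)$ be the least cost per copy at which the conditional fidelity can tend to one with success probability at least $e^{-ns}$. If $\rho_{AB}$ commutes with $\rho_B$, then $r(s)=H(A|B)$ for all $s$, including $s=\infty$. For every other state, of full rank or not, $r(s)<H(A|B)$ for all $s>0$. Our main quantitative result is the expansion
\begin{align}
 r(s)=H(A|B)-\sqrt{2Vs}+o(\sqrt s),\qquad s\to0,
 \label{eq:intro}
\end{align}
for every finite-dimensional source, with the single-letter coefficient $V$ defined in Eq.~\eqref{eq:V}. Thus, for a noncommuting source, saving a small amount $\delta$ of entanglement per copy requires a success exponent of $(1+o(1))\delta^2/2V$. Unlike the usual information variances, $V$ receives no contribution from classical fluctuations. It satisfies $\cI_0/\pi^2\leq V\leq\cI_0/4$, where $\cI_0$ is the quantum Fisher information~\cite{BC94} of $\rho_{AB}$ with respect to $\log\rho_B$.

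For large $s$ we show that the cost is at most the Belavkin--Staszewski conditional entropy $\widehat H(A|B)$~\cite{BS82,BCGP23}, which is strictly smaller than $H(A|B)$ for noncommuting sources~\cite{HM17}. The underlying relative entropy is known from reverse tests~\cite{Matsumoto10}, and it has recently been studied in connection with maximal distance measures~\cite{RLBT26}. Here it appears under the ordinary fidelity. Table~\ref{tab:summary} collects the results. For noncommuting sources we do not determine $r(s)$ at a fixed $s>0$.

\begin{table}[h]
\caption{Optimal entanglement cost per copy when the fidelity, conditioned on success, tends to one.}
\label{tab:summary}
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{@{}llll@{}}
\toprule
Success probability & $[\rho_{AB},\rho_B]=0$ & $[\rho_{AB},\rho_B]\neq0$ & \\
\midrule
$1$ & $H(A|B)$ & $H(A|B)$ & Ref.~\cite{HOW07}\\
$e^{-ns}$, $s\to0$ & $H(A|B)$ & $H(A|B)-\sqrt{2Vs}+o(\sqrt s)$ & Theorems~\ref{thm:criterion}, \ref{thm:main}\\
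unrestricted & $H(A|B)$ & at most $\widehat H(A|B)$ & Theorems~\ref{thm:criterion}, \ref{thm:BS}\\
\bottomrule
\end{tabular}
\end{table}

When $R$ is trivial, merging is entanglement concentration, whose probabilistic version was analyzed by Hayashi et al.~\cite{Hayashi03}. In that case $V$ is the varentropy of $\rho_B$. Regula, Lami, and Wilde showed that postselection can overcome entropic limits on state transformations in general resource theories~\cite{RLW23}. Neither setting has a reference that must be preserved.

Both halves of the proof pass through a single operator $G$ on $A^nB^n$ that nearly fixes the source vector. Its operator norm controls the success probability, and a weighted Hilbert--Schmidt norm controls the cost. For the converse, we bound such operators with Hirschman's interpolation inequality~\cite{Hirschman52}, a familiar tool for trace inequalities~\cite{SBT17}. This step takes the place of the H\"older inequality in Ref.~\cite{BCRT26}. George, Berta, and Tomamichel also use operator norms and complex interpolation to obtain strong converse exponents, for protocols without heralding~\cite{GBT26}.

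For achievability, we use that noncommutativity provides collective unitaries that translate the fluctuations of $-\log\rho_B$. A linear combination of translations that all point in one direction can approximate the identity on a bounded window. This is the superoscillation effect of Aharonov, Anandan, Popescu, and Vaidman~\cite{AAPV90}. It allows Bob to rebuild the typical part of the source from an atypical part that is cheaper to merge. Optimizing the combination leads to the convex dual of the problem met in the converse, which is why the two bounds agree.

Section~\ref{sec:preliminaries} defines $V$ and lists the known results that we use. Section~\ref{sec:task} describes the task and states the theorems. Sections~\ref{sec:converse} and~\ref{sec:achievability} contain the converse and achievability proofs, and Section~\ref{sec:conclusion} discusses examples and what remains open.

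\section{Entropic quantities and preliminaries}
\label{sec:preliminaries}

\subsection{Notation and basic entropies}

Physical systems are finite-dimensional, and logarithms are natural. We fix a pure state $\psi_{ABR}$ with marginal $\rho=\rho_{AB}$, and we take $B$ to be the support of $\rho_B$. We write
\begin{align}
 \psi_n:=\psi^{\otimes n},\qquad \sigma:=I_A\otimes\rho_B,\qquad H:=H(A|B)=H(AB)-H(B).
\end{align}
The Belavkin--Staszewski conditional entropy is
\begin{align}
 \widehat H:=\widehat H(A|B):=-\Tr\big[\rho\log(\rho^{1/2}\sigma^{-1}\rho^{1/2})\big],
\end{align}
with the logarithm taken on the support of $\rho$.

For a Hermitian operator $X$, $\{X\leq x\}$ is a spectral projector, and $X^{[n]}$ is the sum of the $n$ single-site copies of $X$. The operator norm is $\norm{\cdot}$ and the Schatten norms are $\norm{\cdot}_p$. We call any operator $G$ on $A^nB^n$ a \emph{filter}, and we set
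\begin{align}
 \norm{G}_\sigma^2:=\Tr[\sigma^{\otimes n}G^\dagger G].
\end{align}
This norm is multiplicative under tensor products. If a bipartite vector $\beta$ has Schmidt rank at most $k$, and all Schmidt coefficients of a vector $\alpha$ are at most $a$, then
\begin{align}
 |\langle\alpha|\beta\rangle|\leq a\sqrt k\,\norm{\beta}.
 \label{eq:schmidt}
\end{align}

\subsection{The heralded dispersion}

Let $\rho=\sum_i\lambda_i|i\rangle\langle i|$ in an orthonormal basis of $AB$, zero eigenvalues included. Put
\begin{align}
 h:=-\log\sigma-H(B)I,\qquad h_{ij}:=\langle i|h|j\rangle .
\end{align}
Write $h=h_0+h_1$, where $h_0$ retains the entries with $\lambda_i=\lambda_j$. Then $h_0$ commutes with $\rho$, and $\Tr\rho h=\Tr\rho h_0=0$. Let $\cE$ be the set of pairs $e=(i,j)$ with $\lambda_i>\lambda_j$ and $h_{ij}\neq0$. It is empty exactly when $[\rho,\sigma]=0$. For a given pair we abbreviate
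\begin{align}
 \lambda_\pm:=\lambda_i\pm\lambda_j,\qquad \lambda_\circ:=\sqrt{\lambda_i\lambda_j}.
\end{align}
For $k\in\R$, define
\begin{align}
 \cI(k):=4\sum_{e\in\cE}|h_{ij}|^2\frac{\lambda_-^2\lambda_+}{\lambda_+^2+4\lambda_\circ^2\sinh^2k}.
 \label{eq:Ik}
\end{align}
The value $\cI_0:=\cI(0)$ is the quantum Fisher information of the family $\rho_B^{it}\rho_{AB}\rho_B^{-it}$.

Call $\mu:\R\to[0,\infty)$ \emph{admissible} if it is continuous, has compact support, and satisfies $\int\mu(t)\sech(\pi t/2)\,dt=1$. With the convention $\hat\mu(k)=\int\mu(t)e^{-ikt}dt$, the \emph{heralded dispersion} is
\begin{align}
 V:=\inf_{\mu\text{ admissible}}E(\mu),\qquad
 E(\mu):=\frac1{2\pi^2}\int_\R|\hat\mu(k)|^2\,\cI(k)\,dk .
 \label{eq:V}
\end{align}

\begin{lemma}[Comparison with the Fisher information]
\label{lem:fisher}
We have $\cI_0/\pi^2\leq V\leq\cI_0/4$. The upper bound is attained when $\rho$ is pure. In particular, $V>0$ if and only if $[\rho,\sigma]\neq0$.
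\end{lemma}

\begin{proof}
Since $0\leq4\lambda_\circ^2\leq\lambda_+^2$, we have $\cI_0\sech^2k\leq\cI(k)\leq\cI_0$, with equality on the right for pure $\rho$. Plancherel's theorem gives $E(\mu)\leq(\cI_0/\pi)\int\mu^2$. By the Cauchy--Schwarz inequality, the infimum of $\int\mu^2$ over admissible $\mu$ is $\pi/4$. This proves the claims about the upper bound.

For the lower bound, note that $\int e^{ikt}\sech^2k\,dk=\pi t/\sinh(\pi t/2)\geq2\sech(\pi t/2)$. Hence
\begin{align}
 4\leq\Big(\int\hat\mu(k)\sech^2k\,dk\Big)^2\leq2\int|\hat\mu(k)|^2\sech^2k\,dk,
\end{align}
and so $E(\mu)\geq\cI_0/\pi^2$.
\end{proof}

\subsection{Auxiliary results}

Let $\mathbb S:=\{z:0\leq\re z\leq1\}$. For $0<\theta<1$, set
\begin{align}
 w_0^\theta(t):=\frac{\sin\pi\theta}{2\theta(\cosh\pi t-\cos\pi\theta)},\qquad
 w_1^\theta(t):=\frac{\sin\pi\theta}{2\theta(\cosh\pi t+\cos\pi\theta)}.
\end{align}
These weights have integrals $(1-\theta)/\theta$ and $1$.

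\begin{proposition}[Hirschman's inequality~\cite{Hirschman52}]
\label{prop:hirschman}
If $f$ is bounded and continuous on $\mathbb S$ and analytic in its interior, then
\begin{align}
 \log|f(\theta)|\leq\theta\int\big[w_0^\theta(t)\log|f(it)|+w_1^\theta(t)\log|f(1+it)|\big]dt .
\end{align}
\end{proposition}

As $\theta\to0$, the two weights tend to
\begin{align}
 w_0(t):=\frac{\pi}{4\sinh^2(\pi t/2)},\qquad w_1(t):=\frac{\pi}{4\cosh^2(\pi t/2)}.
\end{align}
Call a vector-valued function $\eta$ a \emph{curve} if it is entire, is bounded on $\mathbb S$, and has $\eta(0)=0$. Put $\eta_\theta:=\eta-\eta(\theta)$. For every real quadratic form $q$,
\begin{align}
 \lim_{\theta\to0}\int w_0^\theta(t)\,q(\eta_\theta(it))\,dt=\int w_0(t)\,q(\eta(it))\,dt .
 \label{eq:theta-limit}
\end{align}
This is dominated convergence. For $|t|\leq1$ we have $w_0^\theta(t)=O(1/(t^2+\theta^2))$ and $|\eta_\theta(it)|^2=O(t^2+\theta^2)$, while for $|t|\geq1$ we have $w_0^\theta(t)=O(e^{-\pi|t|})$. The last bound holds for $w_1^\theta$ on all of $\R$, so bounded integrands pass to the limit there as well.

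\begin{proposition}[Gaussian matrices with matrix coefficients~\cite{HT99,Pisier14}]
\label{prop:HT}
Fix finitely many matrices $a_l$ of a common size. Let the $Z_l$ be independent $d\times d$ matrices with independent centered complex Gaussian entries of variance $1/d$. Then, almost surely,
\begin{align}
 \limsup_{d\to\infty}\Big\lVert\sum_la_l\otimes Z_l\Big\rVert
 \leq2\max\Big\{\Big\lVert\sum_la_la_l^\dagger\Big\rVert,\Big\lVert\sum_la_l^\dagger a_l\Big\rVert\Big\}^{1/2}.
\end{align}
\end{proposition}

This is Eq.~(0.8) of Ref.~\cite{Pisier14}. Rectangular coefficients are covered by padding with zeros.

\begin{proposition}[Quantum central limit theorem~\cite{GVV89}]
\label{prop:CLT}
Let $X_1,\dots,X_k$ be Hermitian with $\Tr\rho X_l=0$. Let $x_1,\dots,x_k$ be real linear combinations of position and momentum operators, and let $\Omega$ be a centered Gaussian unit vector with $\langle\Omega|x_lx_{l'}|\Omega\rangle=\Tr[\rho X_lX_{l'}]$ for all $l,l'$. If each $f_l$ is smooth with compact support or has the form $x\mapsto e^{iux}$ with $u$ real, then
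\begin{align}
 \lim_{m\to\infty}\Tr\Big[\rho^{\otimes m}\prod_{l=1}^kf_l\big(X_l^{[m]}/\sqrt m\big)\Big]
 =\langle\Omega|\prod_{l=1}^kf_l(x_l)|\Omega\rangle .
\end{align}
\end{proposition}

For exponentials this follows from a second-order expansion on each copy, and Fourier inversion gives the other cases.

\section{Heralded state merging and its entanglement cost}
\label{sec:task}

Alice and Bob share $\psi_n$ and a maximally entangled state $\Phi_K$ of Schmidt rank $K$. A \emph{heralded merging protocol} is an LOCC instrument, with any number of rounds, that ends in success or failure. Its target is $\Theta:=\psi_n\otimes\Phi_L$, where Bob now holds both $A^n$ and $B^n$. Its \emph{cost} is $\log(K/L)$. As in Ref.~\cite{BCRT26}, the ranks $K$ and $L$ are not bounded individually.

The success branch is a trace-nonincreasing map with product Kraus operators $M_x\otimes N_x$, and our converses use nothing else. With $\varphi_x:=(M_x\otimes N_x)(\psi_n\otimes\Phi_K)$, the success probability and the conditional fidelity are
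\begin{align}
 p:=\sum_x\norm{\varphi_x}^2>0,\qquad F:=\frac1p\sum_x|\langle\Theta|\varphi_x\rangle|^2 .
\end{align}
For $s\in(0,\infty]$, let $r(s)$ be the infimum of all $r$ for which there is a sequence of protocols with $F\to1$ that have cost at most $nr$ and $p\geq e^{-ns}$ for all large $n$. Define $r^\dagger(s)$ in the same way, with $F\to1$ weakened to $\liminf_nF>0$. Both functions are nonincreasing, and Ref.~\cite{HOW07} gives $r^\dagger(s)\leq r(s)\leq H$.

\begin{theorem}[Commutator criterion]
\label{thm:criterion}
Let $\psi_{ABR}$ be a finite-dimensional pure state.
\begin{enumerate}
\item[(i)] If $[\rho_{AB},I_A\otimes\rho_B]=0$, then $r(s)=r^\dagger(s)=H(A|B)$ for all $s\in(0,\infty]$. At any lower cost per copy, $F$ decays exponentially, whatever the success probability.
\item[(ii)] If $[\rho_{AB},I_A\otimes\rho_B]\neq0$, then $r(s)<H(A|B)$ for all $s\in(0,\infty]$. Moreover, for all $b,\varepsilon>0$ there is $p_0>0$ such that, for all large $n$, a cost of at most $nH(A|B)-b\sqrt n$ is achievable with $F\geq1-\varepsilon$ and $p\geq p_0$.
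\end{enumerate}
\end{theorem}

\begin{theorem}[Exact trade-off near the conditional entropy]
\label{thm:main}
For every finite-dimensional pure state $\psi_{ABR}$, as $s\to0$,
\begin{align}
 \boxed{\,r(s)=H(A|B)-\sqrt{2Vs}+o(\sqrt s)\,}
\end{align}
with $V$ given by Eq.~\eqref{eq:V}. The same expansion holds for $r^\dagger(s)$.
\end{theorem}

\begin{theorem}[Belavkin--Staszewski achievability]
\label{thm:BS}
For every finite-dimensional pure state $\psi_{ABR}$,
\begin{align}
 r(s)\leq\widehat H(A|B)\qquad\text{whenever}\qquad s>\widehat H(A|B)+\log\big(\norm{\rho_{AB}}\,\norm{\rho_B^{-1}}\big).
\end{align}
\end{theorem}

The protocols that we construct use one message from Alice to Bob, after which Bob announces success or failure.

\section{Converse}
\label{sec:converse}

\subsection{Commuting sources}

\begin{proposition}[Converse without a success probability]
\label{prop:commuting}
If $[\rho,\sigma]=0$, there is $c>0$ such that, for every protocol on $n$ copies and every $\delta>0$,
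\begin{align}
 \sqrt F\leq2e^{-cn\delta^2}+\sqrt{K/L}\;e^{-n(H-2\delta)/2}.
 \label{eq:commuting}
\end{align}
\end{proposition}

\begin{proof}
Choose the basis $|i\rangle$ to diagonalize $\sigma$ as well, and write $\psi=\sum_i\sqrt{\lambda_i}|i\rangle_{AB}|i\rangle_R$. Let $\Pi$ project $R^n$ onto the strings whose $\rho^{\otimes n}$-eigenvalue is at most $e^{-n(H(AB)-\delta)}$ and whose $\sigma^{\otimes n}$-eigenvalue is at least $e^{-n(H(B)+\delta)}$. Hoeffding's inequality gives $\norm{(I-\Pi)\Theta}\leq2e^{-cn\delta^2}$.

The $B^n$-marginal of $\Pi\psi_n$ has rank at most $e^{n(H(B)+\delta)}$. Since $\Pi$ commutes with the protocol, $\Pi\varphi_x$ has Schmidt rank at most $Ke^{n(H(B)+\delta)}$ between Bob and all other systems. Across the same cut, the squared Schmidt coefficients of $\Pi\Theta$ are at most $e^{-n(H(AB)-\delta)}/L$. By \eqref{eq:schmidt}, $|\langle\Theta|\varphi_x\rangle|$ is therefore at most $\norm{\varphi_x}$ times the right-hand side of \eqref{eq:commuting}. Square this bound and sum over $x$.
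\end{proof}

\subsection{From protocols to filters}

\begin{lemma}[One-shot reduction]
\label{lem:reduction}
For every protocol on $n$ copies there is a filter $G$ with
\begin{align}
 \langle\psi_n|G|\psi_n\rangle=F,\qquad \norm{G\psi_n}^2\leq F,\qquad \norm G^2\leq\frac1p,\qquad \norm G_\sigma^2\leq\frac K{pL}.
\end{align}
\end{lemma}

\begin{proof}
Define operators $G_x:=\langle\Phi_L|M_x\otimes N_x|\Phi_K\rangle$ on $A^nB^n$, and put $t_x:=\langle\psi_n|G_x|\psi_n\rangle$. Then $\sum_x|t_x|^2=pF$, so $G:=p^{-1}\sum_x\bar t_xG_x$ satisfies the first claim. For every vector $u$, the Cauchy--Schwarz inequality gives
\begin{align}
 \norm{Gu}^2\leq\frac Fp\sum_x\norm{(M_x\otimes N_x)(u\otimes\Phi_K)}^2 .
\end{align}
The sum is at most $\norm u^2$, and it equals $p$ for $u=\psi_n$. This proves the second and third claims.

For the last claim, give Alice a spectator system $R'\cong A^nB^n$. Let $\Gamma=\sum_o|o\rangle|o\rangle$ be the unnormalized maximally entangled vector between Bob's output and $R'$. For unit vectors $u\in A^nR'$ and $b\in B^n$, each vector $(M_x\otimes N_x)(u\otimes b\otimes\Phi_K)$ has Schmidt rank at most $K$ between Alice and Bob. The Schmidt coefficients of $\Gamma\otimes\Phi_L$ equal $L^{-1/2}$. Hence \eqref{eq:schmidt} yields
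\begin{align}
 |\langle\Gamma|G|u\otimes b\rangle|^2\leq\frac Fp\sum_x|\langle\Gamma|G_x|u\otimes b\rangle|^2\leq\frac K{pL}.
\end{align}
The maximum of the left-hand side over $u$ is $\langle b|\Tr_{A^n}[G^\dagger G]|b\rangle$. Averaging over an eigenbasis of $\rho_B^{\otimes n}$ finishes the proof.
\end{proof}

\subsection{Two single-copy estimates}

We consider matrices of the form
\begin{align}
 \eta=\sum_{e\in\cE}\big(u_eh_{ij}|i\rangle\langle j|+v_eh_{ji}|j\rangle\langle i|\big),\qquad u_e,v_e\in\mathbb C.
 \label{eq:eta}
\end{align}
For such $\eta$ and $\ell\in\R$, define the quadratic forms
\begin{align}
 q_0(\eta)&:=\frac12\sum_e|h_{ij}|^2\big(\lambda_j|u_e|^2+\lambda_i|v_e|^2\big),\\
 q_1(\ell,\eta)&:=\sum_e|h_{ij}|^2\Big[\frac{\ell^2\lambda_+}2+\ell\lambda_\circ\re(u_e+v_e)
 +\frac{|\lambda_\circ(u_e-\bar v_e)-\ell\lambda_-|^2}{2\lambda_+}\Big].
\end{align}

\begin{lemma}[Second-order expansion]
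\label{lem:expansion}
Let $W=\rho^{1/2}(I+\delta\eta)\rho^{1/2}$. As $\delta\to0$, uniformly for bounded $\ell$ and $\eta$,
\begin{align}
 \log\norm{(I+\delta\eta)\rho^{1/2}}_2&\leq\delta^2q_0(\eta),\label{eq:exp0}\\
 \log\norm{e^{\delta\ell h}We^{-\delta\ell h_0}}_1&=\delta^2q_1(\ell,\eta)+O(\delta^3).\label{eq:exp1}
\end{align}
\end{lemma}

\begin{proof}
The first bound follows from $\Tr\rho\eta=0$ and $\Tr\rho\eta^\dagger\eta=2q_0(\eta)$.

For the second, write $e^{\delta\ell h}We^{-\delta\ell h_0}=\rho+\Delta$. Since $h_0$ commutes with $\rho$, the matrix $\Delta$ vanishes on the kernel of $\rho$, and
\begin{align}
 \Delta&=\delta\big(\ell h_1\rho+\rho^{1/2}\eta\rho^{1/2}\big)+O(\delta^2),\label{eq:Delta}\\
 \Tr\Delta&=\delta^2\Big(\frac{\ell^2}2\Tr\rho h_1^2+\ell\Tr h_1\rho^{1/2}\eta\rho^{1/2}\Big)+O(\delta^3).\label{eq:TrDelta}
\end{align}
On the support of $\rho$ we have $|\rho+\Delta|^2=\rho^2+D$, where $D=\rho\Delta+\Delta^\dagger\rho+\Delta^\dagger\Delta$. With indices running over that support, the Taylor expansion of the trace of the square root is
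\begin{align}
 \Tr\sqrt{\rho^2+D}=1+\sum_i\frac{D_{ii}}{2\lambda_i}-\sum_{i,j}\frac{|D_{ij}|^2}{4\lambda_i\lambda_j(\lambda_i+\lambda_j)}+O(\delta^3).
\end{align}
To first order, $\Delta$ has entries only at the positions $(i,j)$ and $(j,i)$ with $(i,j)\in\cE$. Collecting the terms of each pair, including pairs with $\lambda_j=0$, gives
\begin{align}
 \norm{\rho+\Delta}_1=1+\re\Tr\Delta+\sum_{e\in\cE}\frac{|\Delta_{ij}-\overline{\Delta_{ji}}|^2}{2\lambda_+}+O(\delta^3).
\end{align}
Substituting \eqref{eq:Delta} and \eqref{eq:TrDelta} proves \eqref{eq:exp1}.
\end{proof}

\begin{lemma}[Choice of the interpolating curve]
\label{lem:dual-curve}
Let $\mu$ be admissible, and put $\ell(t):=\frac4\pi\cosh(\pi t/2)\mu(t)$. Then $\int\ell w_1=1$, and
\begin{align}
 \inf_\eta\int\big[w_0(t)\,q_0(\eta(it))+w_1(t)\,q_1(\ell(t),\eta(1+it))\big]dt\leq E(\mu),
 \label{eq:dual-curve}
\end{align}
where the infimum is over curves with values of the form \eqref{eq:eta}.
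\end{lemma}

\begin{proof}
The first claim is the normalization of $\mu$. For each pair $e$, take
\begin{align}
 u_e(z)=\frac{\sin(\pi z/2)}{2\pi}\int\alpha(k)e^{k(z-1)}dk,\qquad
 v_e(z)=\frac{\sin(\pi z/2)}{2\pi}\int\overline{\beta(k)}e^{-k(z-1)}dk,
\end{align}
where $\alpha$ and $\beta$ are polynomials times $e^{-k^2}$. This defines a curve. The factor $\sin(\pi z/2)$ equals $i\sinh(\pi t/2)$ at $z=it$ and $\cosh(\pi t/2)$ at $z=1+it$, so it turns both weights into the constant $\pi/4$. Put $\nu:=\frac4\pi\hat\mu$ and $y:=e^{2k}$. By Plancherel's theorem, the pair contributes
\begin{align}
 \frac{|h_{ij}|^2}8\int\Big[\frac{\lambda_+|\nu|^2}2+\lambda_\circ\re\bar\nu(\alpha+\beta)
 +\frac{|\lambda_\circ(\alpha-\beta)-\lambda_-\nu|^2}{2\lambda_+}
 +\frac{\lambda_j|\alpha|^2/y+\lambda_iy|\beta|^2}2\Big]dk
 \label{eq:plancherel}
\end{align}
to the integral in \eqref{eq:dual-curve}. This expression is continuous for $\alpha\in L^2((1+e^{-2k})dk)$ and $\beta\in L^2((1+e^{2k})dk)$, and polynomials times $e^{-k^2}$ are dense in both spaces. We may therefore evaluate it at
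\begin{align}
 \alpha=-\frac{2\lambda_\circ y}{y\lambda_i+\lambda_j}\,\nu,\qquad \beta=-\frac{2\lambda_\circ}{y\lambda_i+\lambda_j}\,\nu .
\end{align}
Here $\lambda_\circ(\alpha-\beta)-\lambda_-\nu=-\lambda_+\nu\,(y\lambda_i-\lambda_j)/(y\lambda_i+\lambda_j)$, so the last two terms in the bracket add up to $\lambda_+|\nu|^2/2$. The whole bracket becomes
\begin{align}
 |\nu|^2\Big(\lambda_+-\frac{2\lambda_\circ^2(1+y)}{y\lambda_i+\lambda_j}\Big)=|\nu|^2\,\lambda_-\frac{y\lambda_i-\lambda_j}{y\lambda_i+\lambda_j}.
\end{align}
Since $|\nu|^2$ is even, its coefficient may be replaced by its even part in $k$, which is $\lambda_-^2\lambda_+/(\lambda_+^2+4\lambda_\circ^2\sinh^2k)$. Summing \eqref{eq:plancherel} over $e$ gives $\frac1{32}\int|\nu|^2\cI=E(\mu)$.
\end{proof}

\subsection{The converse proof}

\begin{theorem}[Upper bound on the saving]
\label{thm:converse}
For every pure state $\psi_{ABR}$,
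\begin{align}
 \limsup_{s\to0}\frac{H-r^\dagger(s)}{\sqrt s}\leq\sqrt{2V}.
\end{align}
\end{theorem}

\begin{proof}
Suppose that the left-hand side exceeds some $a>0$. Then there are $\kappa>0$ and arbitrarily small $\delta>0$ for which a sequence of protocols has $p\geq e^{-n\delta^2}$, cost at most $n(H-(a+\kappa)\delta)$, and $\liminf_nF>0$. Let $G$ be the filter of Lemma~\ref{lem:reduction}. Fix $\theta\in(0,1/2)$, a bounded continuous function $\ell\geq0$, and a curve $\eta$ of the form \eqref{eq:eta}.

Define the projectors
\begin{align}
 P:=\{\rho^{\otimes n}\leq e^{-nH(AB)+n^{2/3}}\}\,\{h_0^{[n]}\leq n^{2/3}\},\qquad Q:=\{h^{[n]}\leq na\delta\}.
\end{align}
The two factors of $P$ commute, and $\norm{(I-P)\psi_n}\to0$ by Chebyshev's inequality. Consider
\begin{align}
 f(z):=\Tr\big[G\,W(z)^{\otimes n}P\big],\qquad W(z):=\rho^{1/2}(I+\delta\eta_\theta(z))\rho^{1/2}.
\end{align}
At $z=\theta$ we have $f(\theta)=\langle\psi_n|PG|\psi_n\rangle=F+o(1)$, which stays away from zero.

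On the line $z=it$, the Cauchy--Schwarz inequality and \eqref{eq:exp0} give
\begin{align}
 |f(it)|\leq\norm{G\psi_n}\,\norm{(I+\delta\eta_\theta(it))\rho^{1/2}}_2^n\leq\exp\big[n\delta^2q_0(\eta_\theta(it))\big].
 \label{eq:left}
\end{align}

On the line $z=1+it$, split $G=GQ+G(I-Q)$. Since $Q\leq e^{n(H(B)+a\delta)}\sigma^{\otimes n}$, Lemma~\ref{lem:reduction} implies $\norm{GQ}_2^2\leq e^{n(H(AB)-\kappa\delta+\delta^2)}$. The first part of $f$ is thus bounded by
\begin{align}
 \norm{GQ}_2\,\norm{\rho^{1/2}(I+\delta\eta_\theta)}_2^n\,\norm{(\rho^{\otimes n})^{1/2}P}
 \leq\exp\big[-n\kappa\delta/2+O(n\delta^2)+o(n)\big].
 \label{eq:right1}
\end{align}
For the second part, write $\ell=\ell(t)$ and factor
\begin{align}
 (I-Q)W^{\otimes n}P=(I-Q)e^{-\delta\ell h^{[n]}}\,\big(e^{\delta\ell h}We^{-\delta\ell h_0}\big)^{\otimes n}\,e^{\delta\ell h_0^{[n]}}P .
\end{align}
The outer factors have operator norms at most $e^{-na\ell\delta^2}$ and $e^{o(n)}$. Using $\norm G\leq e^{n\delta^2/2}$ and \eqref{eq:exp1}, the second part of $f$ is bounded by
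\begin{align}
 \exp\Big[n\delta^2\Big(\frac12-a\ell(t)+q_1\big(\ell(t),\eta_\theta(1+it)\big)+O(\delta)\Big)+o(n)\Big].
 \label{eq:right2}
\end{align}
All error terms are uniform in $t$. For small $\delta$, the bound \eqref{eq:right1} is exponentially smaller than \eqref{eq:right2}. Hence \eqref{eq:right2} bounds $|f(1+it)|$ itself.

Insert \eqref{eq:left} and \eqref{eq:right2} into Proposition~\ref{prop:hirschman} and divide by $n\theta\delta^2$. Let $n\to\infty$, then $\delta\to0$, and finally $\theta\to0$ using \eqref{eq:theta-limit}. The result is
\begin{align}
 0\leq\frac12-a\int\ell w_1+\int\big[w_0\,q_0(\eta(it))+w_1\,q_1(\ell(t),\eta(1+it))\big]dt .
\end{align}
Apply this to the pairs $(\ell,\eta)$ of Lemma~\ref{lem:dual-curve}, each divided by $a$. We obtain $0\leq-\frac12+E(\mu)/a^2$ for every admissible $\mu$, so $a^2\leq2V$.
\end{proof}

\section{Achievability}
\label{sec:achievability}

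We first turn an arbitrary filter into a protocol. We then build a filter on one block in the central limit regime, and we combine many blocks to reach exponentially small success probabilities.

\subsection{From filters to protocols}

\begin{lemma}[One-shot coding]
\label{lem:coding}
Let $0<\varepsilon\leq1/5$, and let $K_0,L_0$ be positive integers. Suppose that a filter $G$ satisfies
\begin{align}
 \norm{(G-I)\psi_n}\leq\varepsilon,\qquad \norm G_\sigma^2\leq\varepsilon^2K_0/L_0 .
\end{align}
Then there is a protocol with cost $\log(K_0/L_0)$, $F\geq1-20\varepsilon^2$, and $p\geq1/(36\norm G^2)$.
\end{lemma}

\begin{proof}
We treat the $n$ copies as one system and drop the index $n$. Put $\gamma:=\norm G$ and $T:=\Tr_AG^\dagger G$. Let $Q:=\{T\leq\gamma^2K_0/L_0\}$ and $G':=GQ$. Markov's inequality gives $\Tr\rho_B(I-Q)\leq\varepsilon^2/\gamma^2$. Since $QTQ\leq T$, it follows that
\begin{align}
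 \norm{(G'-I)\psi}\leq2\varepsilon,\qquad \norm{G'}_\sigma^2\leq\varepsilon^2\frac{K_0}{L_0},\qquad
 \norm{\Tr_AG'^\dagger G'}\leq\gamma^2\frac{K_0}{L_0}.
 \label{eq:Gprime}
\end{align}

Take $K=dK_0$ and $L=dL_0$ with $d$ large. For each basis vector $|a\rangle$ of $A$, let $g_a$ be a $K\times L$ matrix. All entries are independent centered complex Gaussians of variance $1/K$. With $G'_a:=G'(|a\rangle\otimes I_B)$, define
\begin{align}
 M_g:=\sqrt{K/L}\sum_a\langle a|\otimes g_a^T,\qquad N_g:=\sum_aG'_a\otimes g_a^\dagger .
\end{align}
Since $\E M_g^\dagger M_g=I$, the operators $M_g$ form an instrument for Alice with outcome $g$. She sends $g$ to Bob. If $\norm{N_g}\leq3\gamma$, Bob measures with success operator $N_g/3\gamma$. Otherwise he declares failure.

Split each $g_a^\dagger$ into $d\times d$ blocks. Then $N_g$ has the form in Proposition~\ref{prop:HT}, with coefficients $K_0^{-1/2}G'_a\otimes|l\rangle\langle k|$ for $l\leq L_0$ and $k\leq K_0$. The two sums in that proposition are $G'G'^\dagger\otimes I$ and $(L_0/K_0)\Tr_A[G'^\dagger G']\otimes I$. Both have norm at most $\gamma^2$. Hence the event $\mathcal G:=\{\norm{N_g}\leq3\gamma\}$ has Gaussian probability tending to one as $d\to\infty$.

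The identity $(g_a^T\otimes I)\Phi_K=\sqrt{L/K}\,(I\otimes g_a)\Phi_L$ gives
\begin{align}
 v_g:=(M_g\otimes N_g)(\psi\otimes\Phi_K)=\sum_{a,a'}G'_{a'}\langle a|\psi\rangle\otimes(I\otimes g_{a'}^\dagger g_a)\Phi_L .
\end{align}
The entries of the matrices $g_{a'}^\dagger g_a-\delta_{aa'}I$ are centered, mutually uncorrelated, and of variance $1/K$. Therefore, by \eqref{eq:Gprime},
\begin{align}
 \E\norm{v_g-\Theta}^2=\norm{(G'-I)\psi}^2+\frac LK\norm{G'}_\sigma^2\leq5\varepsilon^2 .
\end{align}
For large $d$, the triangle inequality now yields
\begin{align}
 9\gamma^2p=\E\big[1_{\mathcal G}\norm{v_g}^2\big]\geq\big(\Pr(\mathcal G)^{1/2}-\sqrt5\,\varepsilon\big)^2\geq\frac14 .
\end{align}
The component of $v_g$ orthogonal to $\Theta$ has norm at most $\norm{v_g-\Theta}$, so $1-F\leq20\varepsilon^2$.

The completeness relation, $p$, and $pF$ involve only finitely many expectations over $g$. By Carath\'eodory's theorem, a finitely supported law reproduces all of them, so a finite message suffices.
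\end{proof}

\subsection{The extremal curve}

In this subsection and the next two, we assume $[\rho,\sigma]\neq0$. For $e\in\cE$, set
\begin{align}
 \tau_e:=\frac{\lambda_-}{\lambda_+}\in(0,1],\qquad c_e:=\sqrt{2\lambda_-}\,|h_{ij}|,\qquad
 m_e(k):=\frac{\cosh^2k}{\tau_e}-\tau_e\sinh^2k\geq1 .
\end{align}
Comparison with \eqref{eq:Ik} shows that $\sum_ec_e^2/m_e(k)=\cI(k)/2$. For $\xi\in\mathbb C^\cE$, write
\begin{align}
 c\cdot\xi:=\sum_ec_e\xi_e,\qquad q(\xi):=\sum_e\Big[\frac{(\im\xi_e)^2}{\tau_e}-\tau_e(\re\xi_e)^2\Big].
\end{align}

\begin{lemma}[Dual form of the dispersion]
\label{lem:primal-curve}
For every $0<a<\sqrt{2V}$ there is a curve $\xi$ with values in $\mathbb C^\cE$, real on the real axis and on the line $\re z=1$, such that
\begin{align}
 c\cdot\xi(1+it)\geq a\quad\text{for all }t\in\R,\qquad \int w_0(t)\,q(\xi(it))\,dt<1 .
 \label{eq:primal-curve}
\end{align}
\end{lemma}

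\begin{proof}
Consider the real Hilbert space of functions $\phi:\R\to\R^\cE$ with norm $\norm\phi^2=\frac18\sum_e\int m_e|\hat\phi_e|^2dk$. For admissible $\mu$, define $\phi^\mu$ by $\hat\phi^\mu_e=\frac4\pi c_e\hat\mu/m_e$. Plancherel's theorem gives
\begin{align}
 \langle\phi^\mu,\phi\rangle=\int\mu(t)\,c\cdot\phi(t)\,dt,\qquad \norm{\phi^\mu}^2=2E(\mu).
\end{align}
Let $\phi^*$ be the point of least norm in the closure of the convex set $\{\phi^\mu\}$. Then $\norm{\phi^*}^2=2V$, and $\langle\phi^\mu,\phi^*\rangle\geq2V$ for all admissible $\mu$. The second fact means that $c\cdot\phi^*(t)\geq2V\sech(\pi t/2)$ almost everywhere. By uniqueness, $\phi^*$ is even.

Convolve $\phi^*/\sqrt{2V}$ with a narrow centered Gaussian density. This does not increase the norm. Since $\sech(x-u)\geq e^{-|u|}\sech x$, it preserves the pointwise bound up to a factor arbitrarily close to one. After a slight rescaling we obtain an even function $\phi$ with
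\begin{align}
 \norm\phi<1,\qquad c\cdot\phi(t)\geq a\sech(\pi t/2)\quad\text{for all }t .
\end{align}
Its Fourier transform is real, even, and equal to a Gaussian times an $L^2$ function. Define the entire function
\begin{align}
 \xi^\circ(z):=\frac{\sin(\pi z/2)}{2\pi}\int\hat\phi(k)e^{k(z-1)}dk .
\end{align}
It vanishes at zero, it is real on the real axis, and $\xi^\circ(1+it)=\cosh(\pi t/2)\phi(t)$. At $z=it$, split $e^{-k}=\cosh k-\sinh k$. The first term produces $\im\xi^\circ(it)$ and the second produces $\re\xi^\circ(it)$. Plancherel's theorem then gives $\int w_0\,q(\xi^\circ(it))\,dt=\norm\phi^2<1$.

It remains to make the function bounded on $\mathbb S$. For small $\varepsilon>0$, put
\begin{align}
 \xi:=\omega\,\xi^\circ+(1-\omega)\frac{a\,c}{c\cdot c}\,\zeta,\qquad
 \omega(z):=e^{\varepsilon(z-1)^2},\quad \zeta(z):=1-(z-1)^2e^{(z-1)^2-1}.
\end{align}
This is a curve with the required reality properties. On the line $\re z=1$ we have $0<\omega\leq1$ and $\zeta\geq1$, so $c\cdot\xi\geq a$ there. As $\varepsilon\to0$, dominated convergence gives $\xi(it)\to\xi^\circ(it)$ in $L^2(w_0\,dt)$. Hence \eqref{eq:primal-curve} holds for small $\varepsilon$.
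\end{proof}

\subsection{A filter on one block}

\begin{proposition}[Filter in the central limit regime]
\label{prop:block}
Let $0<a<\sqrt{2V}$ and $\varepsilon>0$. For every sufficiently large $S$, and then for every sufficiently large $m$, there is a filter $G$ on $m$ copies with
\begin{align}
 \norm G^2\leq e^S,\qquad \norm{(G-I)\psi_m}\leq4\varepsilon,\qquad \norm G_\sigma^2\leq e^{mH-a\sqrt{Sm}} .
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: the Gaussian model.} For $e\in\cE$, let $Z_e:=(h_{ij}/|h_{ij}|)\,|i\rangle\langle j|$ and
\begin{align}
 X_e:=\frac{Z_e+Z_e^\dagger}{\sqrt{2\lambda_-}},\qquad Y_e:=\frac{i(Z_e^\dagger-Z_e)}{\sqrt{2\lambda_-}} .
\end{align}
Then $h=h_0+\sum_ec_eX_e$. The operators $h_0,X_e,Y_e$ have mean zero, and
\begin{align}
 \Tr\rho X_e^2=\Tr\rho Y_e^2=\frac1{2\tau_e},\qquad \Tr\rho X_eY_e=\frac i2 .
\end{align}
Two-point functions between different pairs vanish, as do those between $h_0$ and any pair.

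The same two-point functions are realized by multiplication operators $x_0,x_e$ and momenta $y_e=-i\partial/\partial x_e$ in the unit vector
\begin{align}
 \Omega\propto\Omega_0(x_0)\prod_e\exp\Big[-\frac{\tau_ex_e^2}2-\frac{(\tilde x_e-\kappa_ex_e)^2}2\Big],\qquad \kappa_e^2:=\frac1{\tau_e}-\tau_e .
\end{align}
Here the $\tilde x_e$ are auxiliary real variables, and $|\Omega_0|^2$ is the centered Gaussian density of variance $\Tr\rho h_0^2$. If that variance is zero, we omit $\Omega_0$ and set $x_0=0$.

Choose a smooth, compactly supported $\chi:\R\to[0,1]$ such that the window $\Lambda:=\chi(x_0)\prod_e\chi(x_e)$ satisfies $\norm{(\Lambda-I)\Omega}\leq\varepsilon$. For $\xi\in\mathbb C^\cE$, let $\Omega_\xi$ be $\Omega$ with each $x_e$ replaced by $x_e+\xi_e$. This vector depends analytically on $\xi$, and $\Omega_\xi=e^{i\xi\cdot y}\Omega$ for real $\xi$.

An imaginary shift multiplies $|\Omega|^2$ by $\prod_ee^{(\im\xi_e)^2/\tau_e}$. After integration over $\tilde x_e$, the remaining density in $x_e$ is proportional to $e^{-\tau_e(x_e+\re\xi_e)^2}$. Since the window is bounded, there is a constant $C$ such that
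\begin{align}
 \log\norm{\Lambda\Omega_\xi}\leq\tfrac12q(\xi)+C(1+|\xi|).
 \label{eq:window}
\end{align}

\emph{Step 2: combining one-sided translations.} Fix $a'$ with $a<a'<\sqrt{2V}$. We claim that, for large $S$, there are finitely many $\xi_l\in\R^\cE$ and $\gamma_l\in\mathbb C$ with
\begin{align}
 c\cdot\xi_l\geq a'\sqrt S,\qquad \sum_l|\gamma_l|\leq e^{S/2},\qquad
 \Big\lVert\sum_l\gamma_l\Lambda\Omega_{\xi_l}-\Lambda\Omega\Big\rVert\leq\varepsilon .
 \label{eq:superoscillation}
\end{align}
Take the curve $\xi$ of Lemma~\ref{lem:primal-curve} for a value strictly between $a'$ and $\sqrt{2V}$. Since $\xi(\theta)$ is real and tends to zero, \eqref{eq:theta-limit} allows us to fix $\theta$ so small that $\xi_\theta(1+it)$ is real and
\begin{align}
 c\cdot\xi_\theta(1+it)\geq a',\qquad \bar q:=\int w_0^\theta(t)\,q(\xi_\theta(it))\,dt<1 .
\end{align}

Suppose that \eqref{eq:superoscillation} cannot be met for a given $S$. The vectors $\sum_l\gamma_l\Lambda\Omega_{\xi_l}$ allowed by its first two conditions form a balanced convex set at distance at least $\varepsilon$ from $\Lambda\Omega$. The Hahn--Banach theorem gives a unit vector $u$ with
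\begin{align}
 1\geq|\langle u|\Lambda\Omega\rangle|\geq\varepsilon+e^{S/2}\sup\big\{|\langle u|\Lambda\Omega_{\xi'}\rangle|:\xi'\in\R^\cE,\ c\cdot\xi'\geq a'\sqrt S\big\}.
\end{align}
The function $f(z):=\langle u|\Lambda\Omega_{\sqrt S\,\xi_\theta(z)}\rangle$ is analytic and bounded on $\mathbb S$. It satisfies $|f(\theta)|\geq\varepsilon$ and $|f(1+it)|\leq e^{-S/2}$. Proposition~\ref{prop:hirschman} and \eqref{eq:window} imply
\begin{align}
 \log\varepsilon\leq-\frac{\theta S}2(1-\bar q)+O(\sqrt S),
\end{align}
where the implied constant does not depend on $u$. This fails for large $S$, which proves the claim.

\emph{Step 3: back to finitely many copies.} Choose a smooth $\chi_1:\R\to[0,1]$, supported in some interval $[-b,b]$, such that $\Lambda\chi_1(x_0+c\cdot x)=\Lambda$. By Chebyshev's inequality, we can enlarge $b$ so that
\begin{align}
 P:=\{\rho^{\otimes m}\geq e^{-mH(AB)-b\sqrt m}\}
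\end{align}
satisfies $\norm{(I-P)\psi_m}\leq\varepsilon$ for all $m$. The number $b$ does not depend on $S$. For real $\xi$,
\begin{align}
 \Lambda e^{i\xi\cdot y}\chi_1(x_0+c\cdot x-c\cdot\xi)=\Lambda\chi_1(x_0+c\cdot x)e^{i\xi\cdot y}=\Lambda e^{i\xi\cdot y}.
 \label{eq:support}
\end{align}
Let $\Lambda_m:=\chi(h_0^{[m]}/\sqrt m)\prod_e\chi(X_e^{[m]}/\sqrt m)$, in any fixed order, and define
\begin{align}
 G':=\sum_l\gamma_l\,\Lambda_m\,e^{i\xi_l\cdot Y^{[m]}/\sqrt m}\,\chi_1\Big(\frac{h^{[m]}}{\sqrt m}-c\cdot\xi_l\Big),\qquad G:=PG' .
\end{align}
Clearly $\norm G\leq e^{S/2}$. Expanding the squared norm and applying Proposition~\ref{prop:CLT} and \eqref{eq:support} shows that
\begin{align}
 \lim_{m\to\infty}\norm{(G'-I)\psi_m}=\Big\lVert\sum_l\gamma_l\Lambda\Omega_{\xi_l}-\Omega\Big\rVert\leq2\varepsilon .
\end{align}
Hence $\norm{(G-I)\psi_m}\leq4\varepsilon$ for large $m$.

Finally, $P$ has rank at most $e^{mH(AB)+b\sqrt m}$. The last factor in each term of $G'$ is a function of $\sigma^{\otimes m}$, supported on eigenvalues at most $e^{-mH(B)-(a'\sqrt S-b)\sqrt m}$. Therefore
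\begin{align}
 \norm G_\sigma^2\leq\exp\big[S+mH-(a'\sqrt S-2b)\sqrt m\big].
\end{align}
This is at most $e^{mH-a\sqrt{Sm}}$ once $(a'-a)\sqrt S>2b$ and $m$ is large.
\end{proof}

\subsection{Combining blocks}

A tensor power of the block filter would accumulate errors. We therefore add correction terms and allow them on a small fraction of the blocks.

\begin{theorem}[Lower bound on the saving]
\label{thm:achievability}
If $[\rho,\sigma]\neq0$, then
\begin{align}
 \liminf_{s\to0}\frac{H-r(s)}{\sqrt s}\geq\sqrt{2V}.
\end{align}
\end{theorem}

\begin{proof}
Fix $0<a<\sqrt{2V}$ and $\vartheta\in(0,1)$. For $b>0$ and integers $j\geq1$, let
\begin{align}
 T_j:=\{\rho^{\otimes m}\geq e^{-mH(AB)-bj\sqrt m}\}\,\{\sigma^{\otimes m}\leq e^{-mH(B)+bj\sqrt m}\}.
\end{align}
Then $\norm{T_j}_\sigma^2\leq e^{mH+2bj\sqrt m}$. Hoeffding's inequality gives $\norm{(T_j-I)\psi_m}\leq2e^{-c_0b^2j^2}$, where $c_0>0$ depends only on $\rho$.

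Let $G_0$ be the filter of Proposition~\ref{prop:block}. Put $G_1:=T_1-G_0$, and $G_j:=T_j-T_{j-1}$ for $j\geq2$. Only finitely many $G_j$ are nonzero, and $\sum_jG_j\psi_m=\psi_m$. Choose $b$ large and $\varepsilon$ small, depending only on $\vartheta$ and $\rho$, so that
\begin{align}
 \sum_{j\geq0}e^{j/\vartheta}\norm{G_j\psi_m}\leq2 .
 \label{eq:moment}
\end{align}
Only then choose $S$ and $m$. We have $\norm{G_j}\leq2e^{S/2}$ for all $j$, and $\norm{G_j}_\sigma\leq2e^{mH/2+bj\sqrt m}$ for $j\geq1$.

On $N$ blocks, define
\begin{align}
 G:=\sum_{j_1+\dots+j_N\leq\vartheta N}G_{j_1}\otimes\dots\otimes G_{j_N}.
\end{align}
The unrestricted sum fixes $\psi_{mN}$. The triangle inequality and \eqref{eq:moment} therefore give
\begin{align}
 \norm{(G-I)\psi_{mN}}\leq\sum_{j_1+\dots+j_N>\vartheta N}\ \prod_l\norm{G_{j_l}\psi_m}\leq e^{-N}2^N .
\end{align}
The sum defining $G$ has at most $4^N$ terms, and each term has at least $(1-\vartheta)N$ factors equal to $G_0$. Since $64<e^5$,
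\begin{align}
 \norm G^2\leq e^{N(S+5)},\qquad
 \norm G_\sigma^2\leq\exp\Big[N\big(mH-(1-\vartheta)a\sqrt{Sm}+2b\sqrt m+5\big)\Big].
\end{align}
For general $n$, act as the identity on the fewer than $m$ remaining copies. This multiplies $\norm G_\sigma^2$ by at most $(\dim A)^m$. Lemma~\ref{lem:coding}, applied with error $1/n$, now yields
\begin{align}
 r(s)\leq H-\frac{(1-\vartheta)a\sqrt S-2b}{\sqrt m}+\frac5m\qquad\text{whenever }s>\frac{S+5}m .
\end{align}
For small $s$, take $m=\lfloor(S+5)/s\rfloor+1$. This gives
\begin{align}
 \liminf_{s\to0}\frac{H-r(s)}{\sqrt s}\geq\frac{(1-\vartheta)a\sqrt S-2b}{\sqrt{S+5}} .
\end{align}
Let $S\to\infty$, then $\vartheta\to0$, and then $a\to\sqrt{2V}$.
\end{proof}

\subsection{Proofs of the main theorems}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Part (i) follows from Proposition~\ref{prop:commuting} and $r(s)\leq H$.

In part (ii), Lemma~\ref{lem:fisher} gives $V>0$. Theorem~\ref{thm:achievability} shows that $r(s)<H$ for small $s$, and monotonicity extends this to all $s$. For the last assertion, apply Proposition~\ref{prop:block} with $m=n$, $a=\sqrt V$, a sufficiently small fixed error, and $S$ so large that $\sqrt{VS}>b$. Lemma~\ref{lem:coding} then gives the required fidelity with cost at most $nH-\sqrt{VSn}+O(1)$ and $p\geq e^{-S}/36$.
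\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For commuting sources, $V=0$ and Theorem~\ref{thm:criterion}(i) applies. Otherwise combine Theorems~\ref{thm:converse} and~\ref{thm:achievability} with $r^\dagger(s)\leq r(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:BS}]
Write $\rho_n:=\rho^{\otimes n}$, $\sigma_n:=\sigma^{\otimes n}$, and $J:=\rho_n^{1/2}\sigma_n^{-1}\rho_n^{1/2}$. For $\delta>0$, let $\Pi:=\{J\geq e^{-n(\widehat H+\delta)}\}$. In the state $\rho_n$, the observable $\log J$ is a sum of $n$ bounded i.i.d.\ variables with mean $-\widehat H$. Hence $\Tr\rho_n(I-\Pi)$ vanishes exponentially. Take
\begin{align}
 G:=\rho_n^{1/2}\,\Pi J^{-1}\rho_n^{1/2}\sigma_n^{-1}.
\end{align}
Then $G\rho_n^{1/2}=\rho_n^{1/2}\Pi$, so $\norm{(G-I)\psi_n}^2=\Tr\rho_n(I-\Pi)$. Moreover,
\begin{align}
 G\sigma_nG^\dagger=\rho_n^{1/2}\,\Pi J^{-1}\rho_n^{1/2}\leq e^{n(\widehat H+\delta)}\rho_n .
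\end{align}
This implies $\norm G_\sigma^2\leq e^{n(\widehat H+\delta)}$ and $\norm G^2\leq(e^{\widehat H+\delta}\norm\rho\,\norm{\rho_B^{-1}})^n$. Apply Lemma~\ref{lem:coding} with error $1/n$, and let $\delta\to0$.
\end{proof}

\section{Conclusion and discussion}
\label{sec:conclusion}

The conditional entropy survives postselection as the cost of state merging exactly when $\rho_{AB}$ commutes with $\rho_B$. For every other finite-dimensional source, any positive success exponent lowers the cost, and Theorem~\ref{thm:main} gives the optimal saving to leading order. The proofs show where the difference comes from. In the commuting case the reference holds a perfect record of Bob's spectrum, so any selection based on that spectrum is visible on $R$. In the noncommuting case the record is imperfect, and a suitable superposition of atypical components leaves the reference almost unchanged.

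The effect can reverse the sign of the cost, even at full rank. For the three-qubit state $(|100\rangle+|010\rangle+|001\rangle)/\sqrt3$ on $ABR$, the marginal $\rho$ has nonzero eigenvalues $2/3$ and $1/3$. On the same eigenvectors, $\rho^{1/2}\sigma^{-1}\rho^{1/2}$ has eigenvalues $3/2$ and $1/2$. Thus $H=0$ and $\widehat H=-\frac13\log\frac98$. Mixing $\rho$ with a small weight $\varepsilon$ of white noise raises $H$ by order $\varepsilon\log(1/\varepsilon)$, while $\widehat H$ changes continuously because $\rho_B$ is invertible. Ordinary merging of this noisy state consumes entanglement. By Theorem~\ref{thm:BS}, heralded merging produces entanglement upon success.

The noiseless state also shows that $\widehat H$ need not be the optimal cost. Diagonal local filters on $A$ and $B$ change its three squared amplitudes to $1/6$, $1/2$, and $1/3$. This keeps the marginal on $R$ and makes $B$ maximally mixed. After ordinary merging of the filtered state, Bob restores the original one by a unitary. The resulting cost is $-\frac13\log\frac{32}{27}$, which is less than $\widehat H$.

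For noncommuting sources, the value of $r(s)$ at fixed $s$, and in particular $r(\infty)$, therefore remains open. Lemmas~\ref{lem:reduction} and~\ref{lem:coding} relate the one-shot cost to a convex problem over filters, but they differ by a term $\log(1/p)$. This term is negligible at order $\sqrt s$. Closing the gap at larger $s$ appears to require a treatment of postselection by Alice, which our protocols do not use.

\end{document}
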